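# Certifying Almost All Copositive Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dickinson certifies a matrix of order $n$ to be copositive by a set of vectors which covers its principal submatrices. In the worst case $2^n-1$ vectors are needed. We study how many are needed for almost all copositive matrices, where proportions are measured by volume in the unit ball of the Frobenius norm and $n\to\infty$. The answer is $\exp(n^{1/2+o(1)})$, and such a certificate can be constructed and verified in $\exp(n^{1/2+o(1)})$ arithmetic operations. The proof rests on an asymptotic formula for the size of the copositive cone: it fills a proportion $\exp(-(\frac12+o(1))\,n^{3/2}\log n)$ of the ball. We also show that almost no copositive matrix is positive semidefinite plus nonnegative. Finally, almost all matrices whose principal submatrices of order $\lceil 5\sqrt n\log n\rceil$ are copositive are themselves copositive, and this fails for order $\lfloor(1-\varepsilon)\sqrt n\rfloor$.

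**Keywords:** Copositive matrix; Certificate; Solid angle; Random matrix; Principal submatrix

**Mathematics Subject Classification (2020):** 15B48; 60B20; 90C20

## 1 Introduction

A real symmetric matrix is called copositive when its quadratic form is nonnegative on the nonnegative orthant. Recognising these matrices is co-NP-complete [15], so short certificates cannot be expected for all of them.

Dickinson [9] found a certificate which exists for every copositive matrix. It is a finite set of vectors, each of which shows that certain principal submatrices are not minimal counterexamples to copositivity. He exhibited exceptional matrices of order $n$ for which $O(n^2)$ vectors suffice, and other matrices which need $2^n-1$. An extended version of his certificate can still need $3^{n/3}$ vectors.

These examples are all very special, and they leave open how large the certificate usually is. We measure sets of matrices by their volume inside the unit ball of the Frobenius norm. A property holds for *almost all* copositive matrices if the proportion having it tends to one as $n\to\infty$. Our main result (Theorems 5.3 and 6.4) is that, for almost all copositive $\mathsf X$, the least cardinality $s(\mathsf X)$ of a certificate satisfies

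$$\exp\big(\sqrt n/300\big)\ \le\ s(\mathsf X)\ \le\ \exp\big(3\sqrt n\,\log^2 n\big).$$

The upper bound also bounds, for almost all copositive inputs, the number of arithmetic operations of an algorithm which is correct on every input. The lower bound remains true for the extended certificate, and even if semidefinite tests on principal submatrices are allowed.

To prove this we first need to know how large the copositive cone is. In Theorem 4.3 we show that it fills a proportion

$$\exp\big(-(\tfrac12+o(1))\,n^{3/2}\log n\big)$$

of the ball. Equivalently, this is the probability that a matrix from the Gaussian orthogonal ensemble is copositive. To our knowledge even the exponent $3/2$ is new. For comparison, the proportion is $\exp(-(\frac{\log 3}{4}+o(1))n^2)$ for the positive semidefinite cone [8], and $2^{-n(n+1)/2}$ for the nonnegative cone.

The closest earlier work on volumes is by Klep, Štrekelj and Zalar [12]. They estimate, up to constant factors, the volume radii of sections of the copositive cone and of its subcones. Such estimates leave factors $e^{O(n^2)}$ in the volume undetermined.

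It is also known that optimisers of random quadratic forms on the simplex have small supports. This goes back to Kingman [11] and was developed in [6, 7, 16]. Those results concern unconditioned random matrices. We have to condition on copositivity, an event of probability far smaller than $e^{-n}$, and still control every principal submatrix. We do this by combining Talagrand's transportation inequality with the permutation symmetry and the convexity of the cone.

## 2 Notation

We mostly follow [9]. We write $[1{:}n]=\{1,\dots,n\}$, and $\mathbb P[n]$ for the collection of its nonempty subsets. Inside the space $\mathcal S^n$ of symmetric matrices, $\mathcal{COP}^n$ is the copositive cone and $\mathcal{PSD}^n$ is the positive semidefinite cone. The cone $\mathcal{SPN}^n$ consists of the sums of a positive semidefinite and an entrywise nonnegative matrix.

The principal submatrix of $\mathsf X$ indexed by $\mathcal I$ is $\mathsf X_{\mathcal I}$. The identity matrix, all-ones matrix, all-ones vector and unit vectors are $\mathsf I$, $\mathsf E$, $\mathbf 1$ and $\mathbf e_i$. For $\mathbf y\in\mathbb R^n$ we let

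$$\operatorname{supp}(\mathbf y)=\{i:y_i\ne0\},\qquad \operatorname{supp}_{\ge0}(\mathbf y)=\{i:y_i\ge0\}.$$

We use $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Throughout, $\ell=\log n$ is the natural logarithm, and inequalities involving $n$ are claimed for all sufficiently large $n$.

**Definition 2.1.** A *certificate* for $\mathsf X\in\mathcal S^n$ is a set $\mathcal U\subseteq\mathbb R^n\setminus(-\mathbb R^n_+)$ such that for every $\mathcal I\in\mathbb P[n]$ there is a $\mathbf u\in\mathcal U$ with

$$\operatorname{supp}(\mathbf u)\subseteq\mathcal I\subseteq\operatorname{supp}_{\ge0}(\mathsf X\mathbf u).$$

By [9, Theorem 4.6], a certificate exists if and only if $\mathsf X\in\mathcal{COP}^n$. We then let $s(\mathsf X)$ be the least cardinality of one.

**Definition 2.2.** For a closed convex cone $\mathcal K\subseteq\mathcal S^n$ with nonempty interior, let $\omega(\mathcal K)$ be the proportion of the Frobenius unit ball which lies in $\mathcal K$. We put

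$$H(\mathcal K)=-\log\omega(\mathcal K),\qquad H_n=H(\mathcal{COP}^n).$$

## 3 Random Matrices in a Cone

Let $\mathsf G\in\mathcal S^n$ be the random matrix with density proportional to $\exp(-\|\mathsf G\|^2/4)$. Its entries on and above the diagonal are independent centred Gaussians, with variance $2$ on the diagonal and $1$ off it. For $\mathsf M\in\mathcal S^n$, the variable $\langle\mathsf G,\mathsf M\rangle$ has variance $2\|\mathsf M\|^2$.

By a *random element of* $\mathcal K$ we mean $\mathsf G$ conditioned on lying in $\mathcal K$. As the density is radial, $\Pr(\mathsf G\in\mathcal K)=\omega(\mathcal K)$. Similarly, for a property invariant under positive scaling, the proportion of $\mathcal K$ having it equals the probability that a random element has it.

We recall two known results, in our normalisation.

**Lemma 3.1.** *Let $\mathcal K$ be as in Definition 2.2, possibly $\mathcal K=\mathcal S^n$, and let $\mathsf X$ be a random element of $\mathcal K$.*

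1. *([4, 13]) If $f:\mathcal S^n\to\mathbb R$ is $L$-Lipschitz and $r\ge0$, then each of the events $f(\mathsf X)\ge\mathbb Ef(\mathsf X)+r$ and $f(\mathsf X)\le\mathbb Ef(\mathsf X)-r$ has probability at most $\exp(-r^2/(4L^2))$.*
2. *([18]) The matrices $\mathsf X$ and $\mathsf G$ can be defined on one probability space so that $\mathbb E\|\mathsf X-\mathsf G\|^2\le4H(\mathcal K)$.*

Part 1 is Gaussian concentration, which survives conditioning on a convex set by Caffarelli's contraction theorem. Integrating it gives $\operatorname{Var}f(\mathsf X)\le8L^2$. Part 2 is Talagrand's inequality, since $H(\mathcal K)$ is the relative entropy of $\mathsf X$ with respect to $\mathsf G$.

**Lemma 3.2** (Sudakov–Fernique, [1, Theorem 2.2.3]). *Let $(A_x)$ and $(B_x)$ be continuous Gaussian processes on a compact metric space. If $\mathbb EA_x=\mathbb EB_x$ and $\operatorname{Var}(A_x-A_y)\le\operatorname{Var}(B_x-B_y)$ for all $x,y$, then $\mathbb E\max_xA_x\le\mathbb E\max_xB_x$.*

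The next lemma spreads the cost of conditioning evenly over the columns.

**Lemma 3.3.** *Suppose that $\mathcal K$ is invariant under simultaneous permutations of rows and columns. Then the joint law in Lemma 3.1(2) can be chosen so that*

$$\mathbb E\|(\mathsf X-\mathsf G)\mathbf e_i\|^2\le 4H(\mathcal K)/n\qquad\text{for all }i\in[1{:}n].$$

*Proof.* Apply the same independent, uniformly random permutation to $\mathsf X$ and $\mathsf G$. This changes neither of their laws, nor $\|\mathsf X-\mathsf G\|$. The $n$ expectations are now equal, and their sum is at most $4H(\mathcal K)$. □

Lower bounds on $\omega(\mathcal K)$ will come from shifting $\mathsf G$.

**Lemma 3.4.** *If $\mathsf M\in\mathcal S^n$ and $\Pr(\mathsf G+\mathsf M\in\mathcal K)\ge\frac12$, then $H(\mathcal K)\le\frac14\|\mathsf M\|^2+\|\mathsf M\|+1$.*

*Proof.* A change of variables gives

$$\omega(\mathcal K)=\mathbb E\Big[1_{\{\mathsf G+\mathsf M\in\mathcal K\}}\exp\big(-\tfrac12\langle\mathsf G,\mathsf M\rangle-\tfrac14\|\mathsf M\|^2\big)\Big].$$

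The event $\langle\mathsf G,\mathsf M\rangle>2\|\mathsf M\|$ has probability less than $0.08$. Therefore $\omega(\mathcal K)\ge0.42\exp(-\|\mathsf M\|-\frac14\|\mathsf M\|^2)$, and $0.42>e^{-1}$. □

## 4 The Size of the Copositive Cone

A Gaussian matrix can be made copositive by raising its diagonal and, much more slightly, all of its entries. We first compute a sufficient shift, and then show that conditioning on copositivity produces essentially this shift.

Gaussian comparison was used for quadratic forms on the orthant in [14]. The thresholding step below is familiar from estimates of Gaussian widths [5].

**Lemma 4.1.** *We have $H_n\le(\frac12+o(1))\,n^{3/2}\ell$.*

*Proof.* Let

$$\mu_0=n^{-1/4}\sqrt\ell,\qquad \lambda_0=n^{1/4}(\sqrt\ell+\sqrt2)+2,\qquad \mathsf M=\lambda_0\mathsf I+\mu_0\mathsf E,$$

and define the 1-Lipschitz function

$$f(\mathsf Y)=\max\big\{-\mathbf x^{\mathsf T}\mathsf Y\mathbf x-\mu_0(\mathbf 1^{\mathsf T}\mathbf x)^2:\ \mathbf x\in\mathbb R^n_+,\ \|\mathbf x\|=1\big\}.$$

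Then $\mathsf Y+\mathsf M$ is copositive if and only if $f(\mathsf Y)\le\lambda_0$.

Let $\mathbf g\in\mathbb R^n$ be a standard Gaussian vector. For unit vectors $\mathbf x,\mathbf y$ with inner product $\rho$ we have

$$\operatorname{Var}(\mathbf x^{\mathsf T}\mathsf G\mathbf x-\mathbf y^{\mathsf T}\mathsf G\mathbf y)=4(1-\rho^2)\le8(1-\rho)=\operatorname{Var}(2\mathbf g^{\mathsf T}\mathbf x-2\mathbf g^{\mathsf T}\mathbf y).\tag{1}$$

By Lemma 3.2, $\mathbb Ef(\mathsf G)$ is thus at most the expected maximum of $2\mathbf g^{\mathsf T}\mathbf x-\mu_0(\mathbf 1^{\mathsf T}\mathbf x)^2$ over the same vectors $\mathbf x$.

Put $z_i=\max\{0,g_i-\sqrt\ell\}$. For a nonnegative unit vector $\mathbf x$ and $\sigma=\mathbf 1^{\mathsf T}\mathbf x$,

$$2\mathbf g^{\mathsf T}\mathbf x-\mu_0\sigma^2\le2\|\mathbf z\|+2\sqrt\ell\,\sigma-\mu_0\sigma^2\le2\|\mathbf z\|+\ell/\mu_0.$$

With $\varphi$ the standard normal density,

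$$\mathbb Ez_i^2=\int_0^\infty y^2\varphi(y+\sqrt\ell)\,dy\le e^{-\ell/2}\int_0^\infty y^2\varphi(y)\,dy=\tfrac12n^{-1/2}.$$

Hence $\mathbb Ef(\mathsf G)\le\sqrt2\,n^{1/4}+n^{1/4}\sqrt\ell=\lambda_0-2$.

By Lemma 3.1(1), the matrix $\mathsf G+\mathsf M$ is copositive with probability at least $1-e^{-1}>\frac12$. Finally,

$$\|\mathsf M\|^2=n\lambda_0^2+2n\lambda_0\mu_0+n^2\mu_0^2=(2+o(1))\,n^{3/2}\ell,$$

so Lemma 3.4 gives the result. □

For the rest of this section $\mathsf X$ is a random element of $\mathcal{COP}^n$. By symmetry, its diagonal entries have a common mean $\lambda\ge0$, and its off-diagonal entries have a common mean $\mu$. Lemma 3.1(2) and Jensen's inequality give

$$n\lambda^2+n(n-1)\mu^2=\|\mathbb E(\mathsf X-\mathsf G)\|^2\le4H_n.\tag{2}$$

In particular, by Lemma 4.1, $\lambda=O(n^{1/4}\sqrt\ell)$ and $|\mu|=O(n^{-1/4}\sqrt\ell)$.

**Lemma 4.2.** *We have $\lambda\mu\ge(1-o(1))\,\ell$.*

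*Proof.* Fix $\varepsilon\in(0,\frac12)$, and let $h=\sqrt{(1-\varepsilon)\ell}$ and $k=\lceil n^{1/2+\varepsilon/4}\rceil$. We claim that each of the following events has probability tending to one.

(a) *Some row of $\mathsf X$ has $k$ off-diagonal entries which are at most $-h$.*

The number of pairs $i<j$ with $g_{ij}\le-h$ is binomial with mean $b=n^{3/2+\varepsilon/2-o(1)}$. If (a) fails for $\mathsf G$, this number is less than $nk/2\le b/2$. By the Chernoff bound this has probability at most $e^{-b/8}$. So (a) fails for $\mathsf X$ with probability at most $e^{H_n-b/8}$, which tends to zero by Lemma 4.1.

(b) *We have $x_{ii}\le\lambda+3\sqrt\ell$ for all $i$.*

By Lemma 3.1(1) this fails with probability at most $ne^{-9\ell/4}$.

(c) *For all $\mathcal J$ with $|\mathcal J|=k$, the average $a_{\mathcal J}$ of the entries of $\mathsf X_{\mathcal J}$ is at most $\mu+\delta$, where $\delta=(\lambda+|\mu|)/k+3\sqrt{\ell/k}$.*

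The function $a_{\mathcal J}$ is $(1/k)$-Lipschitz, and its mean is at most $\mu+(\lambda+|\mu|)/k$. So (c) fails with probability at most $n^ke^{-9k\ell/4}$.

There is therefore a copositive $\mathsf X$ satisfying (a), (b) and (c). Let $i$ be the row in (a), and let $\mathcal J$ index the $k$ entries. Evaluating the quadratic form at $\mathbf e_i+\frac\alpha k\sum_{j\in\mathcal J}\mathbf e_j$ gives

$$x_{ii}-2\alpha h+\alpha^2a_{\mathcal J}\ge0\qquad\text{for all }\alpha\ge0.$$

This forces $a_{\mathcal J}>0$ and $h^2\le x_{ii}a_{\mathcal J}$. As $\delta=O(n^{-1/4-\varepsilon/8}\sqrt\ell)$, we obtain

$$(1-\varepsilon)\ell\le(\lambda+3\sqrt\ell)(\mu+\delta)=\lambda\mu+o(1).$$

Since $\varepsilon$ was arbitrary, the lemma follows. □

**Theorem 4.3.** *As $n\to\infty$,*

$$\omega(\mathcal{COP}^n)=\exp\big(-(\tfrac12+o(1))\,n^{3/2}\log n\big).$$

*Moreover $\lambda=(1+o(1))\,n^{1/4}\sqrt{\log n}$ and $\mu=(1+o(1))\,n^{-1/4}\sqrt{\log n}$.*

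*Proof.* Lemma 4.1, inequality (2) and Lemma 4.2 give

$$(2+o(1))n^{3/2}\ell\ \ge\ 4H_n\ \ge\ n\lambda^2+n(n-1)\mu^2\ \ge\ 2n\sqrt{n-1}\,\lambda\mu\ \ge\ (2-o(1))n^{3/2}\ell.$$

This proves the formula. It also shows that $\lambda\mu=(1+o(1))\ell$ and $(\lambda-\sqrt{n-1}\,\mu)^2=o(\sqrt n\,\ell)$, which determine $\lambda$ and $\mu$. □

## 5 Constructing Certificates

We call $\mathsf A\in\mathcal S^k$ *conditionally semidefinite* if $\mathbf w^{\mathsf T}\mathsf A\mathbf w\ge0$ whenever $\mathbf 1^{\mathsf T}\mathbf w=0$. This property passes to principal submatrices. It is well known to restrict the supports of minimisers on the simplex [11, 17], and we include the short proof of the form which we need.

**Lemma 5.1.** *For $\mathsf X\in\mathcal S^n$ and $\mathcal I\in\mathbb P[n]$, let*

$$\theta_{\mathcal I}=\min\{\mathbf x^{\mathsf T}\mathsf X\mathbf x:\ \mathbf x\in\mathbb R^n_+,\ \mathbf 1^{\mathsf T}\mathbf x=1,\ \operatorname{supp}(\mathbf x)\subseteq\mathcal I\}.$$

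*Let $\mathbf v$ be a minimiser whose support $\mathcal J$ is as small as possible. Then:*

1. *$(\mathsf X\mathbf v)_i\ge\theta_{\mathcal I}$ for all $i\in\mathcal I$;*
2. *$\mathsf X_{\mathcal J}$ is conditionally semidefinite;*
3. *$(\mathbf v_{\mathcal J},\theta_{\mathcal I})$ is the only solution $(\mathbf w,\theta)$ of*

$$\mathsf X_{\mathcal J}\mathbf w=\theta\mathbf 1,\qquad\mathbf 1^{\mathsf T}\mathbf w=1.\tag{3}$$

*Proof.* The first-order optimality conditions give statement 1, with equality for $i\in\mathcal J$. Thus $(\mathbf v_{\mathcal J},\theta_{\mathcal I})$ solves (3). The second-order conditions give statement 2.

A second solution of (3) would give a vector $\mathbf d\ne\mathbf 0$ with $\mathbf 1^{\mathsf T}\mathbf d=0$ and $\mathsf X_{\mathcal J}\mathbf d\in\mathbb R\mathbf 1$. The quadratic form is constant on the line through $\mathbf v_{\mathcal J}$ in direction $\mathbf d$. Following this line to the boundary of the simplex gives a minimiser with smaller support, which is a contradiction. □

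This leads to the following algorithm.

---

**Algorithm 1** Deciding copositivity with a certificate.

**Input:** $\mathsf X\in\mathcal S^n$.

**Output:** Either $\mathbf v\in\mathbb R^n_+$ with $\mathbf v^{\mathsf T}\mathsf X\mathbf v<0$, or a certificate $\mathcal U$ for $\mathsf X$.

1. Let $\mathcal U=\emptyset$ and $k=1$.
2. List the sets $\mathcal J\in\mathbb P[n]$ with $|\mathcal J|=k$ for which $\mathsf X_{\mathcal J}$ is conditionally semidefinite. If there are none, output $\mathcal U$ and stop.
3. For each listed $\mathcal J$ such that (3) has a unique solution $(\mathbf w,\theta)$ and $\mathbf w$ is strictly positive, extend $\mathbf w$ by zeros to $\mathbf v\in\mathbb R^n_+$. If $\theta<0$, output $\mathbf v$ and stop. Otherwise add $\mathbf v$ to $\mathcal U$.
4. Increase $k$ by one and return to step 2.

---

The algorithm is correct for every input. In step 3 we have $\mathbf v^{\mathsf T}\mathsf X\mathbf v=\theta$, so an output at that step is valid. If the algorithm stops at step 2, it has visited every conditionally semidefinite principal submatrix. For each $\mathcal I\in\mathbb P[n]$, the vector of Lemma 5.1 then belongs to $\mathcal U$ and $\theta_{\mathcal I}\ge0$. By statement 1 of that lemma, $\mathcal U$ is a certificate.

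Each set $\mathcal J$ takes $O(n^3)$ arithmetic operations and comparisons, using Gaussian elimination. The output can be verified by repeating the same computation, without going through all of $\mathbb P[n]$.

It remains to show that the algorithm usually stops early. From now on let

$$q=\lceil5\sqrt n\,\ell\rceil.$$

**Lemma 5.2.** *Let $\mathcal K\supseteq\mathcal{COP}^n$ be a closed convex cone which is invariant under simultaneous permutations of rows and columns, and let $\mathsf X$ be a random element of $\mathcal K$. The probability that $\mathsf X$ has a conditionally semidefinite principal submatrix of order $q$ is at most $\exp(-q^2/1000)$, once $n$ exceeds a constant independent of $\mathcal K$.*

*Proof.* Fix $\mathcal J$ with $|\mathcal J|=q$. Let the columns of $\mathsf Q\in\mathbb R^{q\times(q-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, and let $f(\mathsf Y)$ be the distance from $\mathsf Q^{\mathsf T}\mathsf Y_{\mathcal J}\mathsf Q$ to $\mathcal{PSD}^{q-1}$. This function is 1-Lipschitz, and it vanishes exactly when $\mathsf Y_{\mathcal J}$ is conditionally semidefinite.

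The matrix $\mathsf A=\mathsf Q^{\mathsf T}\mathsf G_{\mathcal J}\mathsf Q$ has the law of $\mathsf G$ in order $q-1$, so $\mathbb E\|\mathsf A\|^2=q(q-1)$. Splitting its eigenvalues by sign gives $f(\mathsf G)^2+f(-\mathsf G)^2=\|\mathsf A\|^2$. By symmetry, $\mathbb Ef(\mathsf G)^2=q(q-1)/2$. As the variance of $f(\mathsf G)$ is at most $8$, we get $\mathbb Ef(\mathsf G)\ge0.705q$.

Since $H(\mathcal K)\le H_n$, Lemmas 3.3 and 4.1 give

$$\mathbb E\|\mathsf X_{\mathcal J}-\mathsf G_{\mathcal J}\|^2\le4qH_n/n\le(2+o(1))\,q\sqrt n\,\ell\le(0.635q)^2.$$

Therefore $\mathbb Ef(\mathsf X)\ge0.07q$. By Lemma 3.1(1),

$$\Pr(f(\mathsf X)=0)\le\exp(-0.0012q^2).$$

There are at most $e^{q\ell}$ sets $\mathcal J$, and $\ell=o(q)$, so a union bound completes the proof. □

**Theorem 5.3.** *For almost all $\mathsf X\in\mathcal{COP}^n$, Algorithm 1 outputs a certificate after at most $\exp(3\sqrt n\log^2n)$ arithmetic operations and comparisons, and*

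$$s(\mathsf X)\le\exp(3\sqrt n\log^2n).$$

*Proof.* By Lemma 5.2 with $\mathcal K=\mathcal{COP}^n$, for almost all copositive $\mathsf X$ the algorithm stops with $k\le q$. The number of sets which it inspects, and hence $|\mathcal U|$, is then at most

$$\sum_{k=1}^q\binom nk\le\Big(\frac{en}q\Big)^q=\exp\big((\tfrac52+o(1))\sqrt n\,\ell^2\big).\qquad\square$$

**Remark 5.4.** Subtracting a multiple of $\mathsf E$ from $\mathsf X$ changes neither the sets listed in step 2 nor the vectors $\mathbf w$ in (3). So the same $\mathcal U$ also certifies $\mathsf X-\theta_{[1:n]}\mathsf E$, which lies on the boundary of $\mathcal{COP}^n$.

## 6 Lower Bounds for Certificates

In this section we show that the exponent $\frac12$ cannot be lowered, even if we allow more ways of disposing of principal submatrices.

**Definition 6.1.** An interval $\{\mathcal I:\mathcal A\subseteq\mathcal I\subseteq\mathcal B\}$ of subsets of $[1{:}n]$ is *admissible* for $\mathsf X$ if one of the following holds:

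(a) $\mathcal A=\operatorname{supp}(\mathbf u)$ and $\mathcal B=\operatorname{supp}_{\ge0}(\mathsf X\mathbf u)$ for some $\mathbf u\ne\mathbf 0$;

(b) $\mathcal A=\emptyset$ and $\mathsf X_{\mathcal B}\in\mathcal{SPN}^{|\mathcal B|}$;

(c) $\mathcal B=[1{:}n]$, $\mathcal A\ne\emptyset$, and $\mathsf X_{\mathcal A}$ is not positive definite.

A certificate covers $\mathbb P[n]$ by intervals of type (a), and type (c) includes the pruning used in Algorithm 1.

The extended certificate of [9, Theorem 6.5] consists of two sets $\mathcal U,\mathcal W$ of nonzero vectors. Each of its vectors supplies an interval of type (a). A vector of $\mathcal W$ also covers the subsets of its support, and the principal submatrix on this support is positive semidefinite by [9, Lemma 6.2]. The extended certificate therefore covers $\mathbb P[n]$ by at most $2(|\mathcal U|+|\mathcal W|)$ admissible intervals.

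We first consider type (b). A related gap for Gaussian matrices shifted along the identity is shown in [2].

**Lemma 6.2.** *Let $m=\lceil9n/10\rceil$. Almost all $\mathsf X\in\mathcal{COP}^n$ have no principal submatrix in $\mathcal{SPN}^m$. In particular, almost all of them lie outside $\mathcal{SPN}^n$.*

*Proof.* Fix $\mathcal J$ with $|\mathcal J|=m$, and let $f(\mathsf Y)$ be the distance from $\mathsf Y_{\mathcal J}$ to $\mathcal{SPN}^m$.

Let $\mathsf N$ be the $0/1$ matrix which marks the negative off-diagonal entries of $\mathsf G_{\mathcal J}$. Then $\mathsf N=\frac12(\mathsf E-\mathsf I+\mathsf R)$, where $\mathsf R$ has zero diagonal and independent uniform signs above it. By [10], the spectral norm of $\mathsf R$ is at most $3\sqrt m$ with probability tending to one.

In that case $\mathsf Z=\mathsf N+2\sqrt m\,\mathsf I$ is positive semidefinite and nonnegative. It thus has nonnegative inner product with all of $\mathcal{SPN}^m$, and so

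$$f(\mathsf G)\ge-\langle\mathsf Z,\mathsf G_{\mathcal J}\rangle/\|\mathsf Z\|.$$

We have $\|\mathsf Z\|\le\sqrt5\,m$. By the law of large numbers, $\langle\mathsf Z,\mathsf G_{\mathcal J}\rangle/m^2\to-1/\sqrt{2\pi}$ in probability. Hence $\mathbb Ef(\mathsf G)\ge m/6$.

For a random element $\mathsf X$ of $\mathcal{COP}^n$, Lemmas 3.1(2) and 4.1 now give

$$\mathbb Ef(\mathsf X)\ge m/6-\sqrt{4H_n}\ge n/7.$$

By Lemma 3.1(1), the probability that $f(\mathsf X)=0$ for some $\mathcal J$ is at most $2^ne^{-n^2/196}$. The last claim holds because principal submatrices of a matrix in $\mathcal{SPN}^n$ are again of that form. □

For types (a) and (c), let

$$t=\lfloor\sqrt n/(100\ell)\rfloor.$$

**Lemma 6.3.** *Almost all $\mathsf X\in\mathcal{COP}^n$ have the following property. For every nonzero $\mathbf u\in\mathbb R^n$ with $|\operatorname{supp}(\mathbf u)|\le t$, the vector $\mathsf X\mathbf u$ has at least $n/10$ negative entries, and $\mathbf u^{\mathsf T}\mathsf X\mathbf u>0$.*

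*Proof.* Let $\mathsf X$ be a random element of $\mathcal{COP}^n$. First fix a unit vector $\mathbf u$ whose support lies in a set $\mathcal T$ of cardinality $t$. Define

$$\psi(y)=\min\{1,\max\{0,-y\}\},\qquad f_{\mathbf u}(\mathsf Y)=\sum_{i=1}^n\psi\big((\mathsf Y\mathbf u)_i\big).$$

The number of negative entries of $\mathsf Y\mathbf u$ is at least $f_{\mathbf u}(\mathsf Y)$. We also have

$$|f_{\mathbf u}(\mathsf Y)-f_{\mathbf u'}(\mathsf Y')|\le\sqrt n\,\|\mathsf Y\mathbf u-\mathsf Y'\mathbf u'\|,\tag{4}$$

so $f_{\mathbf u}$ is $\sqrt n$-Lipschitz.

For $i\notin\mathcal T$ the variable $g=(\mathsf G\mathbf u)_i$ is standard Gaussian. Its tail function is convex on $[0,1]$, so

$$\mathbb E\psi(g)=\int_0^1\Pr(g<-y)\,dy\ge\Pr(g<-\tfrac12)>0.3.$$

The Cauchy–Schwarz inequality and Lemmas 3.3 and 4.1 give

$$\mathbb E\|(\mathsf X-\mathsf G)\mathbf u\|^2\le\sum_{i\in\mathcal T}\mathbb E\|(\mathsf X-\mathsf G)\mathbf e_i\|^2\le4tH_n/n\le(0.02+o(1))\,n.$$

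By (4), it follows that $\mathbb Ef_{\mathbf u}(\mathsf X)\ge0.3(n-t)-0.142n\ge0.15n$. Lemma 3.1(1) then gives

$$\Pr(f_{\mathbf u}(\mathsf X)\le0.11n)\le e^{-n/2500}.$$

The function $\mathbf u^{\mathsf T}\mathsf X\mathbf u$ is 1-Lipschitz in $\mathsf X$, and its mean is $\lambda-\mu+\mu(\mathbf 1^{\mathsf T}\mathbf u)^2\ge\lambda-\mu$. By Theorem 4.3 and Lemma 3.1(1),

$$\Pr(\mathbf u^{\mathsf T}\mathsf X\mathbf u\le\lambda/2)\le e^{-\sqrt n\,\ell/20}.$$

For each $\mathcal T$, choose a $(1/n)$-net of at most $(3n)^t$ points in the unit sphere of $\mathbb R^{\mathcal T}$. Altogether this gives at most $(3n^2)^t\le e^{\sqrt n/40}$ points. With probability tending to one, all of them satisfy $f_{\mathbf u}(\mathsf X)>0.11n$ and $\mathbf u^{\mathsf T}\mathsf X\mathbf u>\lambda/2$.

With probability tending to one we also have $\|\mathsf X\|\le2n$. This follows from Lemma 3.1, because $\mathbb E\|\mathsf X\|\le\sqrt{n(n+1)}+\sqrt{4H_n}$. Moving a unit vector by at most $1/n$ on the sphere then changes $f_{\mathbf u}(\mathsf X)$ by at most $2\sqrt n$, and $\mathbf u^{\mathsf T}\mathsf X\mathbf u$ by at most $4$. As $\lambda\to\infty$, the claim holds for all unit vectors with support of cardinality at most $t$, and so for their positive multiples. □

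**Theorem 6.4.** *For almost all $\mathsf X\in\mathcal{COP}^n$, at least $2\exp(\sqrt n/300)$ admissible intervals are needed to cover $\mathbb P[n]$. In particular*

$$s(\mathsf X)\ge\exp(\sqrt n/300),$$

*and every extended certificate has $|\mathcal U|+|\mathcal W|\ge\exp(\sqrt n/300)$.*

*Proof.* Let $\mathsf X$ satisfy the conclusions of Lemmas 6.2 and 6.3. Every admissible interval then has $|\mathcal A|>t$ or $|\mathcal B|\le9n/10$. This follows from Lemma 6.3 for types (a) and (c), and from Lemma 6.2 for type (b).

Choose $\mathcal I$ by including each index independently with probability $p=n^{-2/5}$. It lies in a given admissible interval with probability at most

$$\max\{p^t,(1-p)^{n/10}\}=p^t=\exp\big(-(\tfrac1{250}-o(1))\sqrt n\big).$$

On the other hand, $\mathcal I$ is nonempty with probability at least $\frac12$. A cover of $\mathbb P[n]$ therefore has at least $\frac12p^{-t}\ge2\exp(\sqrt n/300)$ members. □

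## 7 Checking Small Principal Submatrices

Let $\mathcal{COP}^n_k$ be the cone of matrices in $\mathcal S^n$ whose principal submatrices of order $k$ are all copositive. Analogous relaxations of the positive semidefinite cone are studied in [3].

These cones decrease to $\mathcal{COP}^n$ as $k$ increases to $n$. We now show that, in terms of volume, they reach it at $k=n^{1/2+o(1)}$.

**Theorem 7.1.** *Fix $\varepsilon\in(0,1)$, and let $k=k(n)\in[1{:}n]$. As $n\to\infty$,*

$$\frac{\omega(\mathcal{COP}^n)}{\omega(\mathcal{COP}^n_k)}\ \longrightarrow\ \begin{cases}1&\text{if }k\ge5\sqrt n\log n,\\[2pt]0&\text{if }k\le(1-\varepsilon)\sqrt n.\end{cases}$$

*Proof.* First suppose that $k\ge q$. By Lemma 5.2 with $\mathcal K=\mathcal{COP}^n_k$, almost all matrices in this cone have no conditionally semidefinite principal submatrix of order $q$. For such a matrix, Lemma 5.1 shows that $\theta_{[1:n]}$ is attained at a vector whose support has fewer than $q$ elements. Hence $\theta_{[1:n]}\ge0$, and the matrix is copositive.

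For the second case, by monotonicity we may take $k=\lfloor(1-\varepsilon)\sqrt n\rfloor$. For $|\mathcal J|=k$, the largest eigenvalue of $-\mathsf G_{\mathcal J}$ is a 1-Lipschitz function of $\mathsf G$. By (1) and Lemma 3.2, its mean is at most $2\sqrt k$. Let

$$\lambda_1=2\sqrt k+2\sqrt{1+k\log(en/k)}.$$

By Lemma 3.1(1) and the bound $\binom nk\le(en/k)^k$, all principal submatrices of order $k$ of $\mathsf G+\lambda_1\mathsf I$ are positive semidefinite with probability at least $1-e^{-1}$. Lemma 3.4 then gives

$$H(\mathcal{COP}^n_k)\le(\tfrac14+o(1))\,n\lambda_1^2=\big(\tfrac{1-\varepsilon}2+o(1)\big)\,n^{3/2}\ell.$$

By Theorem 4.3 we get $H_n-H(\mathcal{COP}^n_k)\to\infty$, as required. □

## 8 Conclusion

We determined the logarithm of the solid angle of the copositive cone asymptotically. We used this to show that, by volume in the Frobenius ball, almost all copositive matrices have a smallest certificate of cardinality $\exp(n^{1/2+o(1)})$. A certificate of this size can be constructed and verified in $\exp(n^{1/2+o(1)})$ arithmetic operations, although almost none of these matrices are positive semidefinite plus nonnegative.

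Three questions remain open here. Our two bounds on $\log s(\mathsf X)$ differ by a factor of order $\log^2n$. The lower bound concerns covers by admissible intervals, and does not apply to higher levels of the sum-of-squares hierarchies. Finally, the results concern almost all copositive matrices, and do not improve the worst-case cost of deciding copositivity.

## References

[1] Robert J. Adler and Jonathan E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[2] Afonso S. Bandeira, Dmitriy Kunisky, and Alexander S. Wein. Average-case integrality gap for non-negative principal component analysis. In *Mathematical and Scientific Machine Learning*, PMLR 145, 2022.

[3] Grigoriy Blekherman, Santanu S. Dey, Marco Molinaro, and Shengding Sun. Sparse PSD approximation of the PSD cone. *Mathematical Programming*, 191:981–1004, 2022.

[4] Luis A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563, 2000.

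[5] Venkat Chandrasekaran, Benjamin Recht, Pablo A. Parrilo, and Alan S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12:805–849, 2012.

[6] Xin Chen. Singleton optimality in standard quadratic programs with the GOE. arXiv:2605.18620, 2026.

[7] Xin Chen, Jiming Peng, and Shuzhong Zhang. Sparse solutions to random standard quadratic optimization problems. *Mathematical Programming*, 141:273–293, 2013.

[8] David S. Dean and Satya N. Majumdar. Large deviations of extreme eigenvalues of random matrices. *Physical Review Letters*, 97:160201, 2006.

[9] Peter J.C. Dickinson. A new certificate for copositivity. *Linear Algebra and its Applications*, 569:15–37, 2019.

[10] Zoltán Füredi and János Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1:233–241, 1981.

[11] John F.C. Kingman. Typical polymorphisms maintained by selection at a single locus. *Journal of Applied Probability*, 25A:113–125, 1988.

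[12] Igor Klep, Tea Štrekelj, and Aljaž Zalar. A random copositive matrix is completely positive with positive probability. *SIAM Journal on Applied Algebra and Geometry*, 8(3), 2024.

[13] Michel Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[14] Andrea Montanari and Emile Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Transactions on Information Theory*, 62:1458–1484, 2016.

[15] Katta G. Murty and Santosh N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39:117–129, 1987.

[16] Boris Pittel. On random quadratic forms: supports of potential local maxima. *Journal of Applied Probability*, 55:1113–1130, 2018.

[17] Andrea Scozzari and Fabio Tardella. A clique algorithm for standard quadratic programming. *Discrete Applied Mathematics*, 156:2439–2448, 2008.

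[18] Michel Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.
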